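# A Sharp Bound on the Value of Memory and Preview Against Chattering in Convex Multiparametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Freedom in the choice of optimizer of a convex multiparametric quadratic program (mp-QP) can be used to reduce chattering. We measure chattering by the worst-case ratio, over all parameter sequences, of the Euclidean distance travelled by $m$ outputs to the distance travelled by the parameter. Let the parameter set be a polytope and the optimal output sets be non-empty and bounded. It is proven that if a scheme which knows the entire parameter sequence attains the ratio $\gamma$, then for every $\varepsilon>0$ some continuous piecewise affine optimal output law has Lipschitz constant at most $\kappa_m\gamma+\varepsilon$. Here $\kappa_1=1$, $\kappa_2=4/\pi$, $\kappa_3=3/2$ and $\kappa_m\le\sqrt m$. The factor is best possible for every $m$, and no continuity of the optimal set mapping is assumed. The proof rests on a general criterion: a map from a metric space to non-empty compact convex subsets of $\mathbb R^m$ has a $\kappa_m\gamma$-Lipschitz selection whenever every finite sequence can be lifted with at most $\gamma$ times its length.

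**Index Terms**—Multiparametric programming, explicit model predictive control, chattering, Lipschitz selection, Steiner point.

## I. INTRODUCTION

Explicit model predictive control replaces on-line optimization by a piecewise affine solution of a multiparametric program [1], [2]. If the program is not strictly convex, one optimizer has to be selected among many. Spjøtvold, Tøndel and Johansen [3] showed that the minimum norm optimizer has a unique polyhedral representation, and that it is continuous when the optimal set mapping is. Continuous selections have also been obtained by lexicographic perturbation [4] and for variational inequalities [5].

The reason given in [3] for seeking continuity is that jumps may cause chattering. A continuous law, however, may be very steep. Moreover, a controller need not be a function of the current parameter. It may use hysteresis, stay close to its previous output, or exploit a preview. This raises the question of how much chattering is unavoidable, and whether an explicit law can come close to that amount.

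Two lines of work are closest to this question. The first concerns Lipschitz selections. The Steiner point of a convex body in $\mathbb R^m$ is Lipschitz in the Hausdorff distance, with the optimal constant $\kappa_m$ [6]. To use it, the set mapping must itself be Lipschitz. For general mappings, Fefferman and Shvartsman [7] proved that subsets of $2^m$ points determine the least Lipschitz constant of a selection, up to an unspecified factor depending on $m$. Explicit criteria in the plane are given in [8]. The second line is convex body chasing, where a controller with memory travels at most $O(m)$ times as far as a clairvoyant one on every sequence [9], [10].

We compare laws without memory to clairvoyant schemes, in terms of their worst-case ratios. The main result is that continuous piecewise affine laws come arbitrarily close to being within the factor $\kappa_m$ of the best clairvoyant scheme. It holds for every convex mp-QP on a polytope with non-empty and bounded optimal output sets. The factor depends only on the number of outputs, and not on the numbers of variables, constraints or parameters. With one actuator, memory and preview give no advantage, and with two they are worth at most a factor $4/\pi$. A dead-band controller shows that $\kappa_m$ cannot be reduced.

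The proof has two parts. The first, valid on any metric space, gives an explicit selection and determines the least Lipschitz constant up to the sharp factor $\kappa_m$. It replaces the Hausdorff Lipschitz constant in the Steiner point bound by a quantity that is never larger, and that is finite whenever a Lipschitz selection exists. The second part shows that, for an mp-QP, every Lipschitz selection can be replaced by a piecewise affine one that is still exactly optimal and has almost the same constant.

## II. PRELIMINARIES

### A. Problem setup

Consider

$$z^*(\theta)\triangleq\min_{x\in\mathbb R^n}\{f(x,\theta)\mid Ax\le b+S\theta\},\tag{1}$$

where $f(x,\theta)\triangleq\frac12x^THx+\theta^TF^Tx+c^Tx$, $H=H^T\ge0$ and $\theta\in\Theta\subset\mathbb R^s$. Let $X^*(\theta)$ be the set of optimizers. Given $C\in\mathbb R^{m\times n}$, the set of *optimal outputs* is

$$Y(\theta)\triangleq CX^*(\theta).$$

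In predictive control, $Cx$ is the first control move. The choice $C=I$ gives the whole optimizer. A *selection* is a function $y$ with $y(\theta)\in Y(\theta)$ for all $\theta\in\Theta$. Piecewise affine and piecewise linear functions have finitely many polyhedral pieces.

*Assumption 1:* $\Theta$ is a full-dimensional polytope, and $Y(\theta)$ is non-empty and bounded for every $\theta\in\Theta$.

Parameters are measured in an arbitrary norm $\|\cdot\|$, and outputs in the Euclidean norm $|\cdot|$. Let $B$ be the closed unit ball of $\mathbb R^m$ and $\mu$ the uniform probability measure on its boundary. Define

$$\kappa_m\triangleq m\int|u_1|\,d\mu(u)=\frac{2\,\Gamma(\frac m2+1)}{\sqrt\pi\,\Gamma(\frac{m+1}2)}.\tag{2}$$

The Cauchy–Schwarz inequality gives $\kappa_m\le\sqrt m$.

The following is a form of the description of optimal sets in [3, Lemma 2]. For $G\subset\mathbb R^s\times\mathbb R^m$, write $G(\theta)\triangleq\{y\mid(\theta,y)\in G\}$.

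*Lemma 1:* Under Assumption 1, each $Y(\theta)$ is a polytope. There is a triangulation of $\Theta$, and a polyhedron $G_\tau$ for each of its full-dimensional simplices $\tau$, such that a continuous function $y$ is a selection if and only if $y(\theta)\in G_\tau(\theta)$ for all $\tau$ and all $\theta\in\tau$.

*Proof:* For an index set $\mathcal A$, let $G_{\mathcal A}$ consist of the pairs $(\theta,Cx)$ such that $\theta\in\Theta$, $x$ is feasible, the constraints in $\mathcal A$ are active, and

$$-(Hx+F\theta+c)\in\operatorname{cone}(A_{\mathcal A}^T).$$

This is a polyhedron, and $G_{\mathcal A}(\theta)\subseteq Y(\theta)$ by the optimality conditions. All optimizers of a convex program have the same multipliers. Hence equality holds when $\mathcal A$ is the support of a multiplier vector at $\theta$.

For fixed $\mathcal A$, equality fails exactly on the projection of $(\bigcup_{\mathcal B}G_{\mathcal B})\setminus G_{\mathcal A}$. By Fourier–Motzkin elimination, this projection is a finite Boolean combination of half-spaces. Triangulate $\Theta$ compatibly with all the bounding hyperplanes that occur. For each $\tau$, a single $\mathcal A$ then gives equality throughout the interior of $\tau$. Put $G_\tau\triangleq G_{\mathcal A}$. The claim follows since $G_\tau$ is closed and $G_\tau(\theta)\subseteq Y(\theta)$ everywhere. ■

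### B. Chattering gain

For a finite sequence $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$, let $\operatorname{len}\boldsymbol\theta\triangleq\sum_{k<T}\|\theta_{k+1}-\theta_k\|$. The length of an output sequence is defined in the same way, using $|\cdot|$.

*Definition 1 (Lift and scheme):* A *lift* of $\boldsymbol\theta$ is a sequence $\boldsymbol y$ with $y_k\in Y(\theta_k)$ for all $k$. A *scheme* is any rule that assigns a lift to every finite sequence in $\Theta$. It need not be causal.

*Definition 2 (Gain):* The *gain* of a scheme is the infimum of all $L\ge0$ for which there is a constant $\beta$ such that

$$\operatorname{len}\boldsymbol y\le L\operatorname{len}\boldsymbol\theta+\beta\quad\text{for all }\boldsymbol\theta.\tag{3}$$

A selection is regarded as the scheme $y_k=y(\theta_k)$.

*Definition 3 (Lifting constant):* The *lifting constant* of $Y$ is

$$\gamma\triangleq\sup_{\operatorname{len}\boldsymbol\theta>0}\ \min_{\boldsymbol y\text{ a lift of }\boldsymbol\theta}\frac{\operatorname{len}\boldsymbol y}{\operatorname{len}\boldsymbol\theta}\in[0,\infty].$$

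*Lemma 2:* The smallest gain of a scheme is $\gamma$. The gain of a selection is its Lipschitz constant.

*Proof:* Choosing a shortest lift of every sequence gives gain at most $\gamma$. Conversely, let a scheme satisfy (3). Traverse $\boldsymbol\theta$ a total of $N$ times, alternately forwards and backwards. One of the passes is lifted with length at most $L\operatorname{len}\boldsymbol\theta+\beta/N$. Letting $N\to\infty$ gives $\gamma\le L$.

The same argument with $T=2$ shows that a selection satisfying (3) is $L$-Lipschitz. An $L$-Lipschitz selection satisfies (3) with $\beta=0$. ■

## III. CONVEX-VALUED MAPPINGS

In this section $(\Theta,d)$ is any metric space, and $Y(\theta)\subset\mathbb R^m$ is non-empty, compact and convex for every $\theta$. Lengths in $\Theta$ are measured by $d$, and we suppose that $\gamma<\infty$.

### A. A potential function

Let $\sigma_\theta(v)\triangleq\max\{v^Ty\mid y\in Y(\theta)\}$. A *chain* ending at $(\theta,u)\in\Theta\times B$ consists of points $\theta_1,\dots,\theta_T\in\Theta$ and $u_0,\dots,u_T\in B$, with $T\ge1$, $u_0=0$, $\theta_T=\theta$ and $u_T=u$. Define

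$$h(\theta,u)\triangleq\inf\Big\{\sum_{k=1}^T\sigma_{\theta_k}(u_k-u_{k-1})+\gamma\operatorname{len}\boldsymbol\theta\Big\},\tag{4}$$

where the infimum is over all chains ending at $(\theta,u)$.

*Lemma 3:* For all $\theta,\theta'\in\Theta$ and $u,u'\in B$,

(i): $-\sigma_\theta(-u)\le h(\theta,u)\le\sigma_\theta(u)$,

(ii): $h(\theta',u)-h(\theta,u)\le\gamma\,d(\theta,\theta')$,

(iii): $h(\theta,u')-h(\theta,u)\le\sigma_\theta(u'-u)$.

*Proof:* The chain with $T=1$ gives the upper bound in (i). Given any chain, choose a lift with $\operatorname{len}\boldsymbol y\le\gamma\operatorname{len}\boldsymbol\theta$. Summation by parts gives

$$\begin{aligned}\sum_{k=1}^T\sigma_{\theta_k}(u_k-u_{k-1})&\ge\sum_{k=1}^T(u_k-u_{k-1})^Ty_k\\&=u^Ty_T-\sum_{k=1}^{T-1}u_k^T(y_{k+1}-y_k)\\&\ge-\sigma_\theta(-u)-\gamma\operatorname{len}\boldsymbol\theta.\end{aligned}$$

This proves the lower bound, so $h$ is finite.

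For (ii), append $\theta_{T+1}=\theta'$ and $u_{T+1}=u$ to a chain ending at $(\theta,u)$. For (iii), replace $u_T$ by $u'$ and use the subadditivity of $\sigma_\theta$. ■

### B. The selection

Define

$$y^\circ(\theta)\triangleq m\int h(\theta,u)\,u\,d\mu(u).\tag{5}$$

*Theorem 1 (Lifting criterion):* Let $Y$ map a metric space to non-empty compact convex subsets of $\mathbb R^m$. Then $Y$ has a Lipschitz selection if and only if $\gamma<\infty$. In that case $y^\circ$ is a selection with Lipschitz constant at most $\kappa_m\gamma$, and no selection has Lipschitz constant below $\gamma$.

*Proof:* An $L$-Lipschitz selection lifts every sequence with at most $L$ times its length, so $\gamma\le L$.

Suppose that $\gamma<\infty$, and fix $\theta$. By Lemma 3(iii), $h(\theta,\cdot)$ is Lipschitz on $B$, and hence differentiable almost everywhere. At an interior point of differentiability, (iii) gives

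$$v^T\nabla_uh(\theta,u)\le\sigma_\theta(v)\quad\text{for all }v\in\mathbb R^m.$$

Thus $\nabla_uh(\theta,u)\in Y(\theta)$. By the divergence theorem,

$$y^\circ(\theta)=\frac1{\operatorname{vol}B}\int_B\nabla_uh(\theta,u)\,du,$$

and this average belongs to the closed convex set $Y(\theta)$.

For any unit vector $e$, Lemma 3(ii), used in both directions, gives

$$e^T\big(y^\circ(\theta')-y^\circ(\theta)\big)\le m\gamma\,d(\theta,\theta')\int|e^Tu|\,d\mu(u)=\kappa_m\gamma\,d(\theta,\theta').$$

Taking the supremum over $e$ completes the proof. ■

*Remark 1:* The infimum over chains follows Rockafellar's construction of a potential for a cyclically monotone map [11]. Formula (5) is that of the Steiner point, which Sellke [9] applies to the conjugate of the work function of one history. In (4) the infimum is taken over all histories, which removes the memory. The resulting function need not be convex in $u$, but the proof only uses the location of its gradients.

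*Remark 2:* The selection $y^\circ$ is uniquely determined by $Y$ and $d$. If $Y$ is $L$-Lipschitz in the Hausdorff distance, then always moving to the nearest point of the next set shows that $\gamma\le L$. Theorem 1 therefore contains the classical bound $\kappa_mL$.

## IV. CONVEX MP-QP

The selection (5) need not be piecewise affine. Interpolating it on a fine mesh is not sufficient, since interpolation of a non-smooth function can increase the Lipschitz constant by a fixed factor. Ordinary smoothing beforehand can destroy optimality at the boundaries of the regions. We treat these boundaries by induction, for which a homogeneous formulation is convenient.

### A. Piecewise linear solutions of conic problems

Let $V$ be a finite set. For $J\subseteq V$, let $K_J$ be the cone of non-negative vectors in $\mathbb R^V$ that vanish outside $J$. Let $\Sigma$ be a non-empty family of subsets of $V$, none of which contains another, and put

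$$K\triangleq\bigcup_{\tau\in\Sigma}K_\tau,\qquad\Delta\triangleq\{t\in K\mid|t|_1=1\},$$

where $|t|_1$ is the sum of the coordinates. Matrices are measured in the Frobenius norm.

*Definition 4 (Conic problem):* A *conic problem* assigns to each $\tau\in\Sigma$ finitely many homogeneous linear inequalities $\ell(t,y)\le0$ and a compact convex set $D_\tau$ of $m\times|\tau|$ matrices. An *$\varepsilon$-solution* is a positively homogeneous map $\Phi:K\to\mathbb R^m$ whose restriction to each $K_\tau$

(i): is Lipschitz,

(ii): satisfies $\ell(t,\Phi(t))\le0$ for every inequality of $\tau$, and

(iii): has its Jacobian within distance $\varepsilon$ of $D_\tau$ almost everywhere.

A *solution* is a $0$-solution.

We use the Markov–Kakutani theorem [12, Theorem V.10.6]: a commuting family of continuous affine maps of a non-empty compact convex subset of a locally convex space into itself has a common fixed point.

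*Lemma 4:* If a conic problem has a solution, then it has a piecewise linear $\varepsilon$-solution for every $\varepsilon>0$.

*Proof:* We use induction on $|V|$, the case $K=\{0\}$ being trivial. Let $\Phi$ be a solution and $0<\varepsilon\le1$. It suffices to find a piecewise linear $O(\varepsilon)$-solution, with a constant that depends only on the problem.

*Step 1 (Smoothing along the faces).* Let $\Xi$ be a random diagonal matrix whose diagonal entries are independent, have mean one, and have a smooth density $\varrho$ supported in $[1-\eta,1+\eta]$, where $\eta<1$. Put $\tilde\Phi(t)\triangleq\mathbb E\,\Phi(\Xi t)$. This map is homogeneous and Lipschitz on each $K_\tau$, and there

$$\ell(t,\tilde\Phi(t))=\mathbb E\,\ell(\Xi t,\Phi(\Xi t))\le0.$$

In the interior of $K_\tau$ its Jacobian is $\mathbb E[D\Phi(\Xi t)\,\Xi]$, which is within $\varepsilon$ of $D_\tau$ for small $\eta$. On the relative interior of any face $K_J\subseteq K$,

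$$\tilde\Phi(t)=\int_{K_J}\Phi(t')\prod_{v\in J}t_v^{-1}\varrho(t'_v/t_v)\,dt',$$

which is smooth in $t$. After replacing each $D_\tau$ by its closed $\varepsilon$-neighborhood, we may therefore assume that $\Phi$ is a solution whose restriction to the relative interior of every face is smooth.

*Step 2 (The tangent problem).* Let $p\in\Delta$ have support $J$. Write $t=(a,w)$ with $a\in\mathbb R^J$ and $w\in\mathbb R^{V\setminus J}$. Near $p$, the set $K$ coincides with $\mathbb R^J\times K'$, where $K'\triangleq\bigcup_{\tau\supseteq J}K_{\tau\setminus J}$. Let $M$ be the Jacobian of $a\mapsto\Phi(a,0)$ at $p$. Call an inequality of $\tau\supseteq J$ *active* if $\ell(p,\Phi(p))=0$.

Let $\mathcal Q$ be the set of maps $Q:\mathbb R^J\times K'\to\mathbb R^m$ such that $Q(a,0)=Ma$ and such that, on each $\mathbb R^J\times K_{\tau\setminus J}$, the map $Q$ is Lipschitz, has its Jacobian in $D_\tau$ almost everywhere, and satisfies the active inequalities of $\tau$.

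The set $\mathcal Q$ is convex. The Jacobian condition is preserved under locally uniform limits, as is seen by mollifying, because $D_\tau$ is closed and convex. By the Arzelà–Ascoli theorem, $\mathcal Q$ is compact for locally uniform convergence. It is non-empty, since it contains every limit point of the maps $t\mapsto(\Phi(p+rt)-\Phi(p))/r$ as $r\downarrow0$.

An active inequality satisfies $\ell((a,0),Ma)\le0$ for all $a\in\mathbb R^J$, and hence $\ell((a,0),Ma)=0$. The commuting maps

$$Q\mapsto Q(\cdot+a_0,\cdot)-Ma_0,\qquad a_0\in\mathbb R^J,$$

therefore preserve $\mathcal Q$. Their common fixed points form a non-empty compact convex set, consisting of the members of $\mathcal Q$ of the form $Ma+g(w)$. This set is preserved by the commuting dilations $Q\mapsto Q(r\,\cdot)/r$, $r>0$. A second application of the fixed point theorem gives such a member with $g$ positively homogeneous.

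The map $g$ solves a conic problem on $K'$. Its inequalities are $\ell((0,w),y)\le0$ for the active $\ell$, and its matrix sets are $\{Z\mid[M\ Z]\in D_\tau\}$. Since $J\neq\emptyset$, the induction hypothesis gives a piecewise linear $\varepsilon$-solution $g_p$ of this problem.

*Step 3 (Local solutions).* Put

$$\Phi_p(a,w)\triangleq\Phi(a,0)+g_p(w).$$

On $K_\tau$, an active inequality of $\tau$ satisfies

$$\ell\big((a,w),\Phi_p(a,w)\big)=\ell\big((a,0),\Phi(a,0)\big)+\ell\big((0,w),g_p(w)\big)\le0.$$

The other inequalities hold near $p$ by continuity. The Jacobian of $\Phi(\cdot,0)$ is continuous at $p$. Hence $p$ has a neighborhood $N_p$ in $\Delta$ such that, on the cone over $N_p$ minus the origin, we have $a>0$, all inequalities hold for $\Phi_p$, and its Jacobians are within $2\varepsilon$ of the sets $D_\tau$. On this cone we also have

$$|\Phi_p(a,w)-\Phi(a,w)|\le c_0|w|_1,\tag{6}$$

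where $c_0$ depends only on a bound for the sets $D_\tau$, and not on $p$.

*Step 4 (Gluing).* At $p$ we use a cutoff

$$\omega(t)\triangleq\chi(a/|t|_1)\,\psi(|w|_1/|t|_1).$$

Both $\chi$ and $\psi$ are smooth with values in $[0,1]$. The function $\chi$ equals one near $p$ and is supported in a small ball. The function $\psi$ equals one near zero, vanishes on $[\delta,\infty)$, and satisfies $r|\psi'(r)|\le\delta$. Such a $\psi$ exists for every $\delta>0$, because $\int_0^\delta dr/r=\infty$. If the ball and $\delta$ are small, the support of $\omega$ in $\Delta$ lies in $N_p$. For fixed $\chi$,

$$\sup_\Delta\,|w|_1\big(\omega+|\nabla\omega|\big)\to0\quad\text{as }\delta\to0.\tag{7}$$

Choose points $p_i$ and cutoffs $\omega_i$ by treating the faces $K_J$ in order of increasing $|J|$. Call a point *covered* if some cutoff already chosen equals one on a neighborhood of it in $\Delta$. When $J$ is reached, the uncovered part of $\Delta\cap K_J$ is a compact subset of the relative interior of $K_J$. Finitely many cutoffs, at points with support $J$, cover it, and they do so whatever their values of $\delta$.

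Fix these values one at a time. By (7), each can be taken so small that

$$\varphi_i\triangleq\omega_i\prod_{j<i}(1-\omega_j)\quad\text{satisfies}\quad|w|_1|\nabla\varphi_i|\le2^{-i}\varepsilon\ \text{ on }\Delta,\tag{8}$$

where $w$ refers to the splitting at $p_i$. After finitely many choices $\Delta$ is covered, so $\sum_i\varphi_i=1$ on $K\setminus\{0\}$.

The map $\Psi\triangleq\sum_i\varphi_i\Phi_{p_i}$, with $\Psi(0)\triangleq0$, is homogeneous. It satisfies all inequalities by convexity. On each $K_\tau$ we have $\sum_i\nabla\varphi_i=0$, and thus

$$D\Psi=\sum_i\varphi_i\,D\Phi_{p_i}+\sum_i(\Phi_{p_i}-\Phi)\nabla\varphi_i^T$$

almost everywhere. By (6) and (8), this is within $(2+c_0)\varepsilon$ of $D_\tau$.

*Step 5 (Interpolation).* Triangulate $\Delta$ compatibly with the faces $K_J$ and the pieces of all the $g_{p_i}$. Then $\Psi$ is smooth on each closed simplex. Interpolate $\Psi$ linearly on the $N$-fold edgewise subdivision of this triangulation, and extend the interpolant homogeneously. The inequalities are preserved by convexity.

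The simplices of these subdivisions have diameter $O(1/N)$ and belong to finitely many similarity classes [13]. Hence the values of the interpolants, and their derivatives along $\Delta$, converge uniformly to those of $\Psi$ on each simplex. A homogeneous map satisfies $D\Psi(t)t=\Psi(t)$, so the full Jacobians converge uniformly as well. For large $N$, the interpolant is a piecewise linear $(3+c_0)\varepsilon$-solution. ■

### B. Piecewise affine selections

*Theorem 2 (Piecewise affine selections):* Consider problem (1) under Assumption 1. If $Y$ has an $L$-Lipschitz selection, then for every $\varepsilon>0$ it has a continuous piecewise affine selection that is $(L+\varepsilon)$-Lipschitz.

*Proof:* Let $y$ be the given selection. Let $V$ be the vertex set of the triangulation in Lemma 1, and let $\Sigma$ consist of the vertex sets of its full-dimensional simplices. The map $\theta(t)\triangleq\sum_vt_vv/|t|_1$ identifies $\Delta$ with $\Theta$. Put $\Phi(t)\triangleq|t|_1\,y(\theta(t))$ and $\Phi(0)\triangleq0$.

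For each inequality $\alpha_1^T\theta+\alpha_2^Ty\le\alpha_0$ defining $G_\tau$, assign to $\tau$ the inequality

$$\alpha_1^T\sum_vt_vv+\alpha_2^Ty-\alpha_0|t|_1\le0.$$

Let $D_\tau$ consist of the matrices with columns $g(v)$, $v\in\tau$, where $g$ is affine and $L$-Lipschitz and each $|g(v)|$ is at most $\max_\Theta|y|+L\operatorname{diam}\Theta$. This set is compact and convex. Almost everywhere on $K_\tau$,

$$\partial\Phi/\partial t_v=y(\theta)+Dy(\theta)(v-\theta),\qquad\theta=\theta(t).$$

Thus $\Phi$ is a solution of this conic problem.

Take a piecewise linear $\eta$-solution from Lemma 4 and restrict it to $\Delta$. This gives a continuous piecewise affine function on $\Theta$, which is a selection by Lemma 1. At the vertices of $\tau$, each of its affine pieces within $\tau$ differs by at most $\eta$ from an $L$-Lipschitz affine map. Every piece is therefore $(L+c_1\eta)$-Lipschitz, where $c_1$ depends only on the triangulation of Lemma 1 and the norm. Since $\Theta$ is convex, the same bound holds globally. Choose $\eta$ with $c_1\eta\le\varepsilon$. ■

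Combining the two parts gives the main result.

*Theorem 3 (Value of memory and preview):* Consider problem (1) under Assumption 1. Let $\gamma$ be the smallest gain of any scheme, and let $\lambda$ be the infimum of the gains of continuous piecewise affine selections, with $\inf\emptyset=\infty$. Then

$$\gamma\le\lambda\le\kappa_m\gamma.\tag{9}$$

Both quantities are finite if and only if $Y$ has a continuous selection.

*Proof:* The first inequality is Lemma 2, and the second follows from Theorems 1 and 2. If $\lambda<\infty$, a continuous selection exists. Conversely, interpolate a continuous selection at the vertices of the triangulation in Lemma 1. Since each $G_\tau$ is convex, the result is a continuous piecewise affine selection, so $\lambda<\infty$. ■

## V. ON THE SHARPNESS AND SCOPE OF THE BOUND

### A. Sharpness

The factor $\kappa_m$ is needed even against causal schemes. The argument adapts the linearization of Lipschitz retractions [14] and the computation of the Euclidean projection constant [15].

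*Theorem 4 (Sharpness):* For every $m\ge1$ and $\varepsilon>0$ there is a problem (1) satisfying Assumption 1, with $H=0$, $F=0$, $C=I$ and the maximum norm on the parameters, such that a causal scheme has gain at most $1+\varepsilon$, while every selection has gain at least $\kappa_m-\varepsilon$.

*Proof:* Fix $0<\delta<1$, $W>1$ and $R>0$. Let the rows $e_1^T,\dots,e_s^T$ of a matrix $E$ be unit vectors in $\mathbb R^m$, so dense in the sphere that $\|Ey\|_\infty\ge(1-\delta)|y|$ for all $y$. Take the zero objective and

$$\begin{aligned}Y(\theta)&=\{y\mid\|Ey-\theta\|_\infty\le W\},\\\Theta&=\{E\zeta+w\mid\|\zeta\|_\infty\le R,\ \|w\|_\infty\le1\}.\end{aligned}$$

For each $\theta\in\Theta$, fix $\zeta(\theta)$ with $\|E\zeta(\theta)-\theta\|_\infty\le1$. Consider the dead-band scheme that starts at $\zeta(\theta_1)$, keeps its output while this remains in $Y(\theta_k)$, and otherwise resets it to $\zeta(\theta_k)$. Count the start as a reset. The parameters at two consecutive resets are at a distance $d>W-1$, and the output jumps by at most $(d+2)/(1-\delta)$. The gain is therefore at most

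$$\frac{W+1}{(W-1)(1-\delta)},$$

which is below $1+\varepsilon$ for suitable $W$ and $\delta$.

Now let $y$ be an $L$-Lipschitz selection. Feasibility gives

$$|y(E\zeta+w)-\zeta|\le r\triangleq\frac{W+1}{1-\delta}.\tag{10}$$

Let $P\triangleq\mathbb E\,Dy(E\zeta+w)$, where $\zeta$ and $w$ are independent and uniform in their cubes. This is well defined because $E\zeta+w$ has a density. Integrating $\partial y_i(E\zeta+w)/\partial\zeta_i$ over $\zeta_i\in[-R,R]$ and using (10) gives $(PE)_{ii}\ge1-r/R$. If $p_1,\dots,p_s$ are the columns of $P$, then

$$m(1-r/R)\le\operatorname{tr}(PE)=\sum_je_j^Tp_j\le\sum_j|p_j|.$$

On the other hand, $|Pv|\le L\|v\|_\infty$ for all $v$. Hence $\sum_j|u^Tp_j|\le L$ for every unit vector $u$. Averaging over $u$ gives $(\kappa_m/m)\sum_j|p_j|\le L$. Thus $L\ge\kappa_m(1-r/R)$, and it remains to take $R$ large. ■

### B. Suboptimal schemes

A penalty on control moves reduces chattering by giving up some optimality. Such schemes obey the same bound, even if their loss is only small on average.

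*Corollary 1:* Let Assumption 1 hold, let the feasible sets of (1) be bounded, and let $\rho\ge0$. Suppose that every sequence $\theta_1,\dots,\theta_T$ admits feasible points $x_k$ such that $y_k=Cx_k$ satisfies (3) and

$$\sum_{k=1}^T\big(f(x_k,\theta_k)-z^*(\theta_k)\big)\le\rho T+\beta.$$

Then there is a feasible law $x(\theta)$ with $f(x(\theta),\theta)\le z^*(\theta)+\rho$ for every $\theta$, such that $Cx(\cdot)$ is $\kappa_mL$-Lipschitz.

*Proof:* Fix $\boldsymbol\theta$. Let $Z$ be the compact convex set of feasible sequences whose outputs have length at most $L\operatorname{len}\boldsymbol\theta$. Write $\phi_k\triangleq f(x_k,\theta_k)-z^*(\theta_k)$.

Given positive integers $n_1,\dots,n_T$, traverse $\boldsymbol\theta$ a total of $N$ times in alternating directions, staying $n_k$ steps at $\theta_k$ on each pass. Apply the hypothesis, keep a point of least cost from each stay, and average the $N$ passes. By convexity, the result has output length at most $L\operatorname{len}\boldsymbol\theta+\beta/N$ and satisfies $\sum_kn_k\phi_k\le\rho\sum_kn_k+\beta/N$.

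Letting $N\to\infty$ shows that $Z\ne\emptyset$ and $\min_Z\sum_kn_k\phi_k\le\rho\sum_kn_k$. By scaling and continuity, this holds for all non-negative weights. The minimax theorem then gives a point of $Z$ with $\phi_k\le\rho$ for all $k$.

Hence the compact convex sets $\{Cx\mid x\text{ feasible},\ f(x,\theta)\le z^*(\theta)+\rho\}$ have lifting constant at most $L$, and Theorem 1 applies. ■

### C. Restricted parameter sequences

If the parameter follows a known model, only some transitions occur, and they need not be reversible. A bound with the factor $m$ remains valid, although continuity of the selection is no longer asserted. The telescoping argument is that of [9].

*Proposition 1:* Let $Y$ be as in Theorem 1, with all values in the ball of radius $R$, and let $\mathcal E\subseteq\Theta\times\Theta$. Suppose that every sequence whose consecutive pairs lie in $\mathcal E$ has a lift of length at most $L\operatorname{len}\boldsymbol\theta+\beta$. Then a single selection lifts all these sequences with length at most $mL\operatorname{len}\boldsymbol\theta+m(2R+\beta)$.

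*Proof:* In (4), replace $\gamma$ by $L$ and allow only these sequences. The proof of Lemma 3 gives $-R-\beta\le h\le R$, property (iii), and property (ii) with the constant $L$ for $(\theta,\theta')\in\mathcal E$. Hence (5) is again a selection. Along an allowed sequence, the functions

$$g_k(u)\triangleq L\,d(\theta_k,\theta_{k+1})+h(\theta_k,u)-h(\theta_{k+1},u)$$

are non-negative. Since $\int u\,d\mu=0$,

$$|y^\circ(\theta_{k+1})-y^\circ(\theta_k)|=m\Big|\int g_k(u)\,u\,d\mu\Big|\le m\int g_k\,d\mu.$$

On summing over $k$, the terms in $h$ telescope. ■

## VI. EXAMPLES

Two scalar examples show that the usual selection rules do not achieve (9). Consider first

$$\min_{x\in\mathbb R^2}\{\theta x_2\mid-1\le x_2\le x_1\le1\},\qquad y=x_1,\qquad\Theta=[-1,1].$$

Here $Y(\theta)=\{1\}$ for $\theta<0$, and $Y(\theta)=[-1,1]$ for $\theta\ge0$. The output of the minimum norm optimizer jumps from $1$ to $0$, and so does the Steiner point of $Y(\theta)$. Both have infinite gain. However, $\gamma=0$, and (5) gives $y^\circ\equiv1$.

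Continuity of the optimal set mapping does not remove the difficulty. Take the zero objective, the constraints $\theta\le x\le\theta+1$, $y=x$ and $\Theta=[0,a]$ with $a>1$. The sequence $(0,a)$ shows that $\gamma\ge(a-1)/a$. The selection $1+\theta(a-1)/a$ is the only one with this gain, so it equals $y^\circ$. The minimum norm selection $y=\theta$ has gain one, and the ratio $a/(a-1)$ is unbounded as $a\downarrow1$.

In fact, no rule that looks only at the current optimal set stays within a finite factor of $\gamma$ for all problems. Such a rule picks different points from $[0,1]$ and $[2,3]$. In the second example it is thus non-constant on at least one of the parameter sets $[0,1]$ and $[1,2]$, while $\gamma=0$ for each of them.

## VII. CONCLUSIONS

For a convex mp-QP on a polytope with non-empty and bounded optimal output sets, memory and preview can reduce worst-case chattering by at most the factor $\kappa_m$, compared with the infimum over continuous piecewise affine laws. The factor is sharp for every number $m$ of outputs. The underlying lifting criterion holds for all maps from a metric space to non-empty compact convex subsets of $\mathbb R^m$.

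The results treat the parameter sequence as an external input and compare worst-case gains, not individual trajectories. They give no bound on the number of regions of the piecewise affine law, or on the effort needed to compute it.

## REFERENCES

[1] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[2] A. Bemporad, F. Borrelli, and M. Morari, "Model predictive control based on linear programming - the explicit solution," *IEEE Trans. on Automatic Control*, vol. 47, no. 12, pp. 1974–1985, 2002.

[3] J. Spjøtvold, P. Tøndel, and T. A. Johansen, "Unique polyhedral representations of continuous selections for convex multiparametric quadratic programs," in *Proc. American Control Conference*, 2005.

[4] C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, "Lexicographic perturbation for multiparametric linear programming with applications to control," *Automatica*, vol. 43, no. 10, 2007.

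[5] S. Han and J.-S. Pang, "Continuous selections of solutions to parametric variational inequalities," *SIAM Journal on Optimization*, vol. 34, no. 1, 2024.

[6] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Mathematical Journal*, vol. 36, no. 1, 1989.

[7] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geometric and Functional Analysis*, vol. 28, 2018, arXiv:1801.00325.

[8] P. Shvartsman, "Existence criteria for Lipschitz selections of set-valued mappings in $\mathbf R^2$," arXiv:2306.14042, 2023.

[9] M. Sellke, "Chasing convex bodies optimally," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020, arXiv:1905.11968.

[10] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020, arXiv:1905.11877.

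[11] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, vol. 17, no. 3, 1966.

[12] N. Dunford and J. T. Schwartz, *Linear Operators, Part I*. New York: Interscience, 1958.

[13] H. Edelsbrunner and D. R. Grayson, "Edgewise subdivision of a simplex," *Discrete and Computational Geometry*, vol. 24, 2000.

[14] J. Lindenstrauss, "On nonlinear projections in Banach spaces," *Michigan Mathematical Journal*, vol. 11, 1964.

[15] D. Rutovitz, "Some parameters associated with finite-dimensional Banach spaces," *Journal of the London Mathematical Society*, vol. 40, 1965.
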